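\documentclass{amsart}

\usepackage{amssymb,amsthm}
\usepackage{enumitem}
\usepackage{mathptmx}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Coherence of order-free betting portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Countably many fair bets can produce a sure loss through the rearrangement of a conditionally convergent series. Is the loss prevented by requiring that each order of settlement give, almost surely, the same balance? We show that prices on a field are coherent under this requirement if and only if they form a countably additive probability whose extension has at least one atom. For an atomless probability on a $\sigma$-field, we determine which sequences of stakes and prices allow a sure loss. Whenever they do, the outcomes of the bets can be given a law that is absolutely continuous with respect to that of independent bets. For even-money bets with stakes $i^{-s}$, $1/2<s\leq 1$, we find the sharp tail rate of the log-likelihood ratio. Finally, a countable collection of Borel events in a Polish space excludes an almost sure loss of this kind, under every countably additive probability, if and only if it is a universal Glivenko--Cantelli class.
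\end{abstract}

\maketitle

\section{Betting Systems}

In de Finetti's \cite{deFinetti} account of probability, \textit{you} announce a price $P(A)$ for each event $A$ in a collection $\mathcal{C}$ of subsets of $\Omega$, and a broker chooses the bets that you must take at these prices. We use the terminology of Stern and Kadane \cite{SK}. A betting portfolio is a sequence $(\alpha_i,A_i)_{i\in\mathbb{Z}^+}$ of stakes $\alpha_i\in\mathbb{R}$ and events $A_i\in\mathcal{C}$. Throughout, we write
\[
p_i=P(A_i),\qquad q_i=\min\{p_i,1-p_i\},\qquad Y_i=\alpha_i(I_{A_i}-p_i),\qquad S_n=\sum_{i=1}^nY_i .
\]
Thus $Y_i$ is your net return from the $i$-th bet. The portfolio has price $\sum_i\alpha_ip_i$ and balance $S=\sum_iY_i$, provided that these series converge. A betting system specifies which portfolios the broker may use.

\begin{definition}
A portfolio leads to uniform sure loss if, for some $c>0$, its balance is at most $-c$ at every point of $\Omega$. $P$ is coherent in a betting system if no portfolio of the system does so.
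\end{definition}

Suppose that $\mathcal{C}$ is a field. Adams \cite{Adams} admits the portfolios whose balance converges absolutely at every point (system $2A$). Stern and Kadane \cite{SK} also study those whose balance converges at every point and whose price converges absolutely (system $2$), or merely converges (system $3$). They prove that coherence in system $2$, or in system $2A$, is equivalent to $P$ being a countably additive probability. With conditional convergence, much less is coherent. Beam \cite{Beam} obtains a sure loss against the uniform distribution, and \cite[Theorem 3]{SK} obtains one in system $3$ unless $\Omega$ consists of finitely many atoms.

Both of these losses are produced by permuting the terms of a series so that its sum changes. This suggests that the fault lies with portfolios whose result depends on the order of settlement. Does a countably additive probability remain coherent if the broker may use every portfolio for which, by your own probabilities, a change of order makes no difference?

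Call a set negligible if it is empty or if, for each $\delta>0$, it is covered by countably many $C_n\in\mathcal{C}$ with $\sum_n|P(C_n)|<\delta$. When $P$ is a countably additive probability on a field, let $P^*$ be its Carath\'eodory extension to $\sigma(\mathcal{C})$. The negligible sets are then the subsets of the $P^*$-null sets, and expectations and almost sure statements refer to $P^*$.

\begin{definition}
\label{orderFree}
A portfolio is order-free if there is a function $S:\Omega\to\mathbb{R}$ such that, for each permutation $\pi$ of $\mathbb{Z}^+$, the series $\sum_iY_{\pi(i)}$ converges to $S$ outside a negligible set.

\textbf{System 2U} consists of the order-free portfolios whose balance, in the listed order, converges at every point of $\Omega$.
\end{definition}

The letter U stands for unconditional convergence. Each bet is settled as a whole, price and payoff together, as in system $2A$. The negligible set may depend on $\pi$. If it is required to be empty, Definition \ref{orderFree} gives back system $2A$.

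Section \ref{bet2U} answers our question: on a field, a countably additive probability is system-$2U$-coherent exactly when $P^*$ has an atom. One atom suffices, however small its probability. Section \ref{balances} finds the stakes and prices that allow a sure loss against an atomless probability on a $\sigma$-field. For these stakes and prices, the loss can be arranged to survive even if you choose the order adaptively, after seeing the bets already settled. Indeed, it is not excluded by any Borel condition on the outcomes that independent bets satisfy almost surely. Section \ref{distance} determines how close to independent the bets can be, for even-money bets with power stakes. Section \ref{collections} characterizes the collections of Borel events in a Polish space on which some countably additive probability suffers an order-free almost sure loss.

Several ideas come from elsewhere. Our constructions imitate the classical doubling strategy, a relative of which underlies the Dutch book of McGee \cite{McGee}. That strategy uses conditional bets, which can be called off. Here a bet is never called off, since $|Y_i|\geq|\alpha_i|q_i$ everywhere, and this inequality is the reason that system $2A$ is safe in \cite{SK}. Lemma \ref{subseries} and the first step of Lemma \ref{necessity} are classical facts going back to Orlicz (see \cite{KS}), whose short proofs we include. Section \ref{collections} uses a theorem and an argument of van Handel \cite{vanHandel}. Sums with prescribed marginals and an unexpected constant value are studied in \cite{PRWW} for finitely many summands without a mean. Our summands take two values and have mean zero. Modes of convergence in Dutch book arguments for countable additivity are also discussed in \cite{LopezWild}.

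We close this section with some tools, in which all probabilities are countably additive. First,
\begin{equation}
\label{moments}
E|Y_i|\leq2|\alpha_i|q_i,\qquad \Var(Y_i)\leq\alpha_i^2q_i .
\end{equation}
In particular, by Fubini's Theorem,
\begin{equation}
\label{meanZero}
\sum_{i=1}^\infty|\alpha_i|q_i<\infty\quad\Longrightarrow\quad E[S]=0 .
\end{equation}

\begin{lemma}
\label{subseries}
If a portfolio is order-free, then $\sum_{i\in M}Y_i$ converges in probability for every $M\subset\mathbb{Z}^+$.
\end{lemma}

\begin{proof}
Otherwise there are $\epsilon>0$ and finite subsets $M_k$ of $M$, with $\max M_k<\min M_{k+1}$, such that $|\sum_{i\in M_k}Y_i|>\epsilon$ has probability greater than $\epsilon$ for every $k$. Take a permutation that lists the elements of each $M_k$ consecutively. The permuted series is not Cauchy in probability, a contradiction.
\end{proof}

\begin{definition}
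The outcome sequence of a portfolio is $(I_{A_i})_{i\in\mathbb{Z}^+}$. An adaptive order assigns a permutation $\pi_x$ to each $x\in\{0,1\}^{\mathbb{Z}^+}$, in such a way that $\pi_x(1)$ is constant and $\pi_x(n+1)$ is a function of $(x_{\pi_x(1)},\ldots,x_{\pi_x(n)})$. The balance in this order is $\sum_iY_{\pi_x(i)}$, where $x$ is the outcome sequence.
\end{definition}

Every fixed permutation is an adaptive order.

\begin{lemma}
\label{independent}
Suppose that the events of a portfolio are independent and that
\begin{equation}
\label{orlicz}
\sum_{i=1}^\infty q_i\min\{|\alpha_i|,\alpha_i^2\}<\infty .
\end{equation}
Then there is a random variable $S$ such that, in each adaptive order, the balance converges to $S$ almost surely.
\end{lemma}

\begin{proof}
By \eqref{moments}, the returns with $|\alpha_i|>1$ are almost surely absolutely summable, so we may replace their stakes by $0$. Then $\sum_i\Var(Y_i)<\infty$, and $S=\sum_iY_i$ exists in $L^2$. Fix an adaptive order, and let $\mathcal{H}_n$ be generated by the first $n$ outcomes that it reveals. Each cell of $\mathcal{H}_n$ fixes the outcomes of $n$ specified bets and leaves the others free. By independence, the $n$-th partial sum in this order is $E[S\mid\mathcal{H}_n]$, and
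\[
E\big[(S-E[S\mid\mathcal{H}_n])^2\big]=\sum_{i=1}^\infty\Var(Y_i)\Pr\big(i\notin\{\pi_x(1),\ldots,\pi_x(n)\}\big)\longrightarrow0 .
\]
The Martingale Convergence Theorem completes the proof.
\end{proof}

\section{Betting system 2U}
\label{bet2U}

We say that $A$ splits $H$ if $0<P^*(A\cap H)<P^*(H)$. An atom of $P^*$ is a member of $\sigma(\mathcal{C})$ that has positive probability and is not split by any member of $\sigma(\mathcal{C})$.

\begin{theorem}
\label{bet2Uequiv}
Let $\mathcal{C}$ be a field. $P$ is system-$2U$-coherent iff $P$ is a countably additive probability and $P^*$ has at least one atom.
\end{theorem}

\begin{proof}
System $2U$ contains system $2A$. Hence a system-$2U$-coherent $P$ is a countably additive probability, by \cite[Theorem 4]{SK}. Lemma \ref{atomless} shows that $P^*$ must have an atom. The converse is the case of Lemma \ref{unsplit} in which $m=1$ and $H_1$ is an atom.
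\end{proof}

\begin{lemma}
\label{unsplit}
Let $P$ be a countably additive probability on a field $\mathcal{C}$, and let $(\alpha_i,A_i)_{i\in\mathbb{Z}^+}$ be order-free. Suppose that $H_1,\ldots,H_m\in\sigma(\mathcal{C})$ have positive probability and that no $A_i$ splits all of them. Then $\sum_i|\alpha_i|q_i<\infty$ and $E[S]=0$.
\end{lemma}

\begin{proof}
For each $i$, choose $j(i)$ such that $A_i$ does not split $H_{j(i)}$. On that set, $Y_i$ is almost surely equal to a constant $y_i$ with $|y_i|\geq|\alpha_i|q_i$. Divide the indexes into $2m$ classes, according to $j(i)$ and to whether $y_i\geq0$. For each class $M$, Lemma \ref{subseries} shows that $\sum_{i\in M}y_i$ converges. Since the terms in a class have the same sign, $\sum_i|y_i|<\infty$. Now apply \eqref{meanZero}.
\end{proof}

In the next proof, a conditional bet is replaced by many small pairs of unconditional bets. Where the conditional bet would be called off, the two members of a pair take opposite sides of a new coin toss.

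\begin{lemma}
\label{atomless}
Let $P$ be a countably additive probability on a field $\mathcal{C}$. If $P^*$ has no atom, then there is a portfolio that belongs to both system $2U$ and system $3$ and has balance $-1/2$ at every point.
\end{lemma}

\begin{proof}
We use two standard facts. An event of an atomless probability space has measurable subsets of every smaller probability. Also, every member of $\sigma(\mathcal{C})$ differs from some member of $\mathcal{C}$ by a set of arbitrarily small probability.

Choose, one at a time, disjoint events $H_{k,h}\in\mathcal{C}$, for $k\geq1$ and $h\in\{0,1\}$, with
\[
|P(H_{k,h})-2^{-k-2}|\leq4^{-k-2}.
\]
There is always room for the next one, because $2\sum_k(2^{-k-2}+4^{-k-2})<1$. Let $R_k=H_{k,0}\cup H_{k,1}$. Then $|P(R_{k+1})-P(H_{k,h})|\leq4^{-k}$ and $2^kP(R_k)\to1/2$.

List triples $(a_j,U_j,V_j)_{j\in\mathbb{Z}^+}$ in consecutive stages. Stage $k$ consists of $8^k$ copies of $(4^{-k},R_{k+1},H_{k,0})$ and $8^k$ copies of $(4^{-k},R_{k+1},H_{k,1})$. Each point belongs to only finitely many of the sets $U_j\cup V_j$. Moreover,
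\begin{gather}
\label{summable}
\sum_ja_j^2<\infty,\qquad\sum_ja_j|P(U_j)-P(V_j)|<\infty,\\
\label{telescope}
\sum_{j\text{ in stage }k}a_j(I_{U_j}-I_{V_j})=2^{k+1}I_{R_{k+1}}-2^kI_{R_k}.
\end{gather}

Choose $D_j\in\sigma(\mathcal{C})$ recursively, so that it contains half of the probability of each cell of the partition generated by $D_1,\ldots,D_{j-1}$ and $U_j\cup V_j$. The $D_j$ are independent events of probability $1/2$, and $D_j$ is independent of $U_j\cup V_j$. Take $C_j\in\mathcal{C}$ with $P^*(C_j\triangle D_j)\leq2^{-j}$, and let $G_j=C_j\setminus(U_j\cup V_j)$. The portfolio consists of the bet $(2,R_1)$, followed by the pairs
\[
(a_j,\,U_j\cup G_j),\quad(-a_j,\,V_j\cup G_j),\qquad j=1,2,\ldots
\]

Pair $j$ pays $a_j(I_{U_j}-I_{V_j})$ and costs $a_j(P(U_j)-P(V_j))$. Since $a_j\to0$, the series of payoffs converges at every point, and by \eqref{summable} the price converges. By \eqref{telescope}, the total payoff is $\lim_k2^kI_{R_k}=0$ and the price is $\lim_k2^kP(R_k)=1/2$. Thus the portfolio is in system $3$ and has balance $-1/2$.

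Finally, we check that it is order-free. By the Borel--Cantelli Lemma, almost surely both events of pair $j$ have the same indicator as $D_j$ for all large $j$. Also,
\[
\left|P(G_j)-\tfrac12\big(1-P(U_j)-P(V_j)\big)\right|\leq2^{-j},
\]
so both of their prices are within $|P(U_j)-P(V_j)|+2^{-j}$ of $1/2$. By \eqref{summable}, the two returns of pair $j$ therefore equal $a_j(I_{D_j}-\frac12)$ and $-a_j(I_{D_j}-\frac12)$, up to errors that are almost surely absolutely summable. A permutation of the portfolio induces a permutation of each of these two sequences. By Lemma \ref{independent}, each permuted series converges almost surely to its original sum.
\end{proof}

\section{The Space of Balances}
\label{balances}

In this section and the next, $\mathcal{C}$ is a $\sigma$-field and $P$ is an atomless countably additive probability. We now fix the stakes and the prices in advance, and let the broker choose only the events.

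\begin{definition}
A schedule is a sequence $(\alpha_i,p_i)_{i\in\mathbb{Z}^+}$ with $\alpha_i\in\mathbb{R}$ and $0<p_i<1$. A realization of it is a portfolio $(\alpha_i,A_i)_{i\in\mathbb{Z}^+}$ with $P(A_i)=p_i$. We denote by $\mu$ the law of the outcome sequence of a realization, and by $\lambda$ the product of the Bernoulli$(p_i)$ laws.
\end{definition}

\begin{theorem}
\label{schedules}
Let $P$ be an atomless countably additive probability on a $\sigma$-field. For every schedule, the following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item Some realization in system $2U$ leads to uniform sure loss.
\item $\sum_iq_i\min\{|\alpha_i|,\alpha_i^2\}<\infty$ and $\sum_iq_i|\alpha_i|=\infty$.
\item Every real random variable is almost surely equal to the balance of some realization in system $2U$.
\item Some realization in system $2U$ leads to uniform sure loss, satisfies $\mu\ll\lambda$, and has almost surely the same balance in each adaptive order.
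\end{enumerate}
\end{theorem}

Replacing $(\alpha_i,A_i)$ by $(-\alpha_i,\Omega\setminus A_i)$ preserves $Y_i$ and only relabels the $i$-th outcome. In the proof and in its three lemmas, we therefore assume that $p_i=q_i\leq1/2$.

\begin{proof}
We first describe how to remove a null event $N$. Pick $w_0\notin N$ and redefine each $I_{A_i}$ on $N$ to equal $I_{A_i}(w_0)$. This preserves $\mu$, and so it preserves the prices and the property of being order-free. Any property of the outcome sequence that held outside $N$ now holds everywhere.

$(i\rightarrow ii)$: The first condition is Lemma \ref{necessity}. The second follows from \eqref{meanZero}.

$(ii\rightarrow iii)$: Apply Lemma \ref{target} with $\epsilon=0$. The returns differ from those of independent bets by terms that are almost surely absolutely summable. Hence the realization is order-free, by Lemma \ref{independent}. Remove the null event on which its balance diverges.

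$(ii\rightarrow iv)$: Apply Lemma \ref{target} with $X=-2$ and $\epsilon=1$. Remove the null event on which the balance diverges or exceeds $-1$. Let $\Gamma$ be a Borel set with $\lambda(\Gamma)=0$. Since $0<p_i<1$, the sequences that differ from a member of $\Gamma$ in finitely many coordinates also form a $\lambda$-null set. Thus $\mu(\Gamma)=0$, and $\mu\ll\lambda$. For each adaptive order, the conclusion of Lemma \ref{independent} now passes from $\lambda$ to $\mu$.

Finally, $(iv)$ contains $(i)$, and $(iii)$ gives $(i)$ by taking the random variable $-1$ and removing a null event.
\end{proof}

The first lemma shows that dependence between the events never makes a schedule order-free if independence would not.

\begin{lemma}
\label{necessity}
Every order-free portfolio satisfies \eqref{orlicz}.
\end{lemma}

\begin{proof}
We first prove that $\sum_iY_i^2<\infty$ almost surely. Let $(r_i)$ be independent symmetric signs on an auxiliary space. By Lemma \ref{subseries}, $\sum_ir_iY_i$ converges in probability for every value of the signs. By dominated convergence, it is Cauchy in probability on the product space, so its partial sums are bounded in probability there. For each $w$, the Paley--Zygmund inequality shows that
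\[
\Big(\sum_{i\leq n}r_iY_i(w)\Big)^2\geq\frac12\sum_{i\leq n}Y_i(w)^2
\]
with probability at least $1/12$. Hence the increasing sequence $\sum_{i\leq n}Y_i^2$ is bounded in probability, which proves the claim. Since $|\alpha_i|p_i\leq|Y_i|$, the numbers $|\alpha_i|p_i$ are bounded.

Now let $\zeta_i$ be independent Bernoulli variables on the auxiliary space, with means $\min\{1,|\alpha_i|\}$. For almost every $w$,
\[
E_\zeta\Big[\sum_i\zeta_i|\alpha_i|I_{A_i}(w)\Big]\leq\sum_i\alpha_i^2I_{A_i}(w)\leq4\sum_iY_i(w)^2<\infty .
\]
By Fubini's Theorem, for almost every $\zeta$ the series $\sum_i\zeta_i|\alpha_i|I_{A_i}$ converges almost surely. For every $\zeta$, the series $\sum_i\zeta_i|\alpha_i|(I_{A_i}-p_i)$ is a difference of two subseries of $\sum_iY_i$, and so it converges in probability. Subtracting, we find that $\sum_i\zeta_i|\alpha_i|p_i<\infty$ for almost every $\zeta$. A series of independent, nonnegative and uniformly bounded variables converges almost surely only if the series of their means converges. This is \eqref{orlicz}.
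\end{proof}

The second lemma adjusts a finite block of independent bets so that its return is close to a prescribed amount $Z$. An opposite adjustment, on an exceptional event $F$, keeps every price unchanged.

\begin{lemma}
\label{steering}
Let $J$ be a finite set of indexes, and put
\[
W=\sum_{i\in J}|\alpha_i|p_i,\qquad v=\sum_{i\in J}p_i\min\{|\alpha_i|,\alpha_i^2\}.
\]
Assume that $W>0$. Let $\mathcal{G}\subset\mathcal{C}$ be a finite field, and let $Z$ be $\mathcal{G}$-measurable with $|Z|\leq W$. There are events $F$ and $A_i,B_i$, for $i\in J$, such that, writing
\[
Z^*=Z\,I_{\Omega\setminus F}-W\sgn(Z)I_F,\qquad T=\sum_{i\in J}\alpha_i(I_{A_i}-p_i),\qquad D=\sum_{i\in J}\alpha_i(I_{A_i}-I_{B_i}),
\]
the following hold:
\begin{enumerate}[label=(\alph*)]
\item $P(A_i)=P(B_i)=p_i$, and $\mathcal{G}$ and the events $B_i$ are jointly independent.
\item $P(F\mid\mathcal{G})=|Z|/(W+|Z|)$.
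\item $I_{A_i}=I_{B_i}$ on $\{Z=0\}$, and $|D|=\sum_{i\in J}|\alpha_i|I_{A_i\triangle B_i}$.
\item $E|T-Z^*|$ and $E|D-Z^*|$ are at most $\sqrt{2v}+4v$.
\item $P(|T-Z^*|>x)\leq2\exp\big(-2x^2/\sum_{i\in J}\alpha_i^2\big)$ for all $x>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $P$ is atomless, there are independent uniform variables $U_0$ and $(U_i)_{i\in J}$ on $(0,1)$ that are jointly independent of $\mathcal{G}$. It suffices to construct them on each cell of $\mathcal{G}$ with positive probability. Let $F=\{U_0<|Z|/(W+|Z|)\}$. Then (b) holds, $|Z^*|\leq W$ and $E[Z^*]=0$. Define
\[
B_i=\{U_i<p_i\},\qquad A_i=\big\{U_i<p_i\big(1+\sgn(\alpha_i)Z^*/W\big)\big\}.
\]
The second threshold lies in $[0,2p_i]\subset[0,1]$, has mean $p_i$ and is independent of $U_i$. This gives (a). Each nonzero term of $D$ has the sign of $Z^*$, and $Z^*=0$ on $\{Z=0\}$. This gives (c).

Conditionally on $Z^*$, each of $T$ and $D$ is a sum of independent terms, and has mean $\sum_{i\in J}|\alpha_i|p_iZ^*/W=Z^*$. Up to an additive constant, the $i$-th term is $\pm\alpha_i$ times the indicator of an event of conditional probability at most $2p_i$. The terms with $|\alpha_i|\leq1$ therefore have total variance at most $2v$. The mean absolute deviations of the other terms add up to at most $4v$. This proves (d). Hoeffding's inequality \cite{Hoeffding}, applied conditionally, proves (e).
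\end{proof}

\begin{lemma}
\label{target}
Suppose that a schedule satisfies $(ii)$. Let $X$ be a real random variable and let $\epsilon\geq0$. There are a realization $(\alpha_i,A_i)_{i\in\mathbb{Z}^+}$ and independent events $B_i$, with $P(B_i)=p_i$, such that almost surely the balance $S$ converges,
\[
|S-X|\leq\epsilon\qquad\text{and}\qquad\sum_{i=1}^\infty|\alpha_i|I_{A_i\triangle B_i}<\infty .
\]
If $\epsilon>0$, then almost surely only finitely many of the events $A_i\triangle B_i$ occur.
\end{lemma}

\begin{proof}
Choose simple random variables $X_k$ with $P(|X-X_k|>2^{-k})\leq2^{-k}$. Almost surely, $X_k\to X$ and $\sum_k|X_{k+1}-X_k|<\infty$.

We construct the events in blocks $J_k=\{n_k+1,\ldots,n_{k+1}\}$, starting from $n_1=0$. Suppose that $A_i$ and $B_i$ are defined for $i\leq n_k$. Let $\mathcal{G}_k$ be the finite field generated by these events and $X_k$, and put
\[
G_k=X_k-S_{n_k},\qquad Z_k=G_kI_{\{|G_k|>\epsilon\}} .
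\]
By $(ii)$, we can choose $n_{k+1}$ so large that
\[
W_k=\sum_{i\in J_k}|\alpha_i|p_i\geq2^k(1+\max|Z_k|),\qquad\sum_{i>n_{k+1}}p_i\min\{|\alpha_i|,\alpha_i^2\}\leq4^{-k-1}.
\]
Apply Lemma \ref{steering} to $J_k$, $\mathcal{G}_k$ and $Z_k$, and attach the index $k$ to the resulting objects. By (a), all the $B_i$ are independent and the prices are as required.

By (b), $P(F_k)\leq2^{-k}$, so almost surely $Z_k^*=Z_k$ for all large $k$. Also $v_k\leq4^{-k}$ for $k\geq2$. Thus (d) gives, almost surely,
\begin{equation}
\label{errors}
\sum_k|T_k-Z_k|<\infty,\qquad\sum_k|D_k-Z_k|<\infty .
\end{equation}
Let $\eta_k=Z_k-T_k+X_{k+1}-X_k$. Then $\sum_k|\eta_k|<\infty$ almost surely, and
\begin{equation}
\label{recursion}
G_{k+1}=G_kI_{\{|G_k|\leq\epsilon\}}+\eta_k .
\end{equation}
Fix a point at which all these series converge.

If $\epsilon=0$, then $Z_{k+1}=G_{k+1}=\eta_k$. Hence $G_k\to0$ and, by \eqref{errors}, $\sum_k|D_k|<\infty$. By (c), the last sum is $\sum_i|\alpha_i|I_{A_i\triangle B_i}$.

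If $\epsilon>0$, take $k_0$ with $\sum_{k\geq k_0}|\eta_k|\leq\epsilon$. If $|G_k|>\epsilon$ for some $k\geq k_0$, then \eqref{recursion} and induction give $G_{l+1}=\eta_k+\cdots+\eta_l$ for every $l\geq k$. So, whether or not there is such a $k$, we have $|G_l|\leq\epsilon$ and $Z_l=0$ for all large $l$. By (c), only finitely many $A_i\triangle B_i$ occur.

In both cases the balance differs, almost surely, by an absolutely convergent series from that of $(\alpha_i,B_i)_{i\in\mathbb{Z}^+}$. It therefore converges almost surely, by Lemma \ref{independent}, and $|S-X|=\lim_k|G_k|\leq\epsilon$.
\end{proof}

\begin{example}
\label{harmonic}
If every $p_i$ is $1/2$, condition $(ii)$ says that $\sum_i\alpha_i^2<\infty$ and $\sum_i|\alpha_i|=\infty$. In particular, there are Borel sets $A_i\subset(0,1)$, each of Lebesgue measure $1/2$, such that
\[
\sum_{i=1}^\infty\frac1i\Big(I_{A_i}(w)-\frac12\Big)=-1\qquad\text{for every }w\in(0,1),
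\]
and each rearrangement of this series converges to $-1$ almost everywhere.
\end{example}

One might try to rescue the atomless probabilities by demanding more regularity than Definition \ref{orderFree} does. No almost sure property of independent outcomes can serve this purpose.

\begin{corollary}
Let $P$ be as in Theorem \ref{schedules}, let the schedule satisfy $(ii)$, and let $\Gamma\subset\{0,1\}^{\mathbb{Z}^+}$ be a Borel set with $\lambda(\Gamma)=1$. Some realization in system $2U$ leads to uniform sure loss and has its outcome sequence in $\Gamma$ at every point of $\Omega$.
\end{corollary}

\begin{proof}
The realization in $(iv)$ has $\mu(\Gamma)=1$. Remove the null event on which its outcome sequence lies outside $\Gamma$.
\end{proof}

\section{Distance from Independence}
\label{distance}

Independent bets that satisfy \eqref{orlicz} have a balance with mean zero, so a sure loss requires some dependence. Theorem \ref{likelihood} measures how much, by the tail of the log-likelihood ratio. Consider the schedule with $p_i=1/2$ and $\alpha_i=i^{-s}$. By Theorem \ref{schedules}, it allows a uniform sure loss in system $2U$ exactly when $1/2<s\leq1$. Let
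\[
K(t)=\sum_{i\leq t}i^{-s},\qquad\sigma_n^2=\sum_{i>n}i^{-2s}.
\]
Then $K(t)$ has order $t^{1-s}$ if $s<1$ and order $\log t$ if $s=1$, while $\sigma_n^2$ has order $n^{1-2s}$. For a realization with $\mu\ll\lambda$, let
\[
g=\frac{d\mu}{d\lambda},\qquad h(t)=\mu(\log g>t).
\]

\begin{theorem}
\label{likelihood}
Let $P$ be an atomless countably additive probability on a $\sigma$-field, and let $1/2<s\leq1$. Consider the realizations of $(i^{-s},1/2)_{i\in\mathbb{Z}^+}$ in system $2U$ that lead to uniform sure loss and satisfy $\mu\ll\lambda$. One of them has $h(t)=O(1/K(t))$ as $t\to\infty$, and none has $h(t)=o(1/K(t))$. In particular, for each of them the relative entropy of $\mu$ with respect to $\lambda$ is infinite.
\end{theorem}

\begin{proof}
Lemma \ref{upper} gives the construction, and Lemma \ref{lower} shows that its rate cannot be improved. Finite relative entropy would give $h(t)=O(1/t)$, which is $o(1/K(t))$.
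\end{proof}

\begin{lemma}
\label{upper}
Some realization in system $2U$ has $S\leq-1$ everywhere, $\mu\ll\lambda$ and $h(t)=O(1/K(t))$.
\end{lemma}

\begin{proof}
Let $n_1=0$ and, for $k\geq2$, let $n_k$ be the least integer with $K(n_k)\geq4^k$. Then $K(n_k)\leq4^k+1$. Also $n_k\geq4^k$ for $k\geq2$, so $\sigma_{n_k}$ tends to zero at least geometrically. We apply Lemma \ref{steering} successively to the blocks $J_k=\{n_k+1,\ldots,n_{k+1}\}$, with the field generated by the earlier events, and with
\[
G_k=-2-S_{n_k},\qquad Z_k=G_kI_{\{|G_k|>1-1/k\}} .
\]
This is allowed, because
\[
|G_k|\leq2+\tfrac12K(n_k)\leq4^k\leq\tfrac12\big(K(n_{k+1})-K(n_k)\big)=W_k .
\]
We have
\begin{equation}
\label{gap}
G_{k+1}=(G_k-Z_k^*)-(T_k-Z_k^*).
\end{equation}
On $\{Z_k=0\}$, $Z_k^*=0$. On $\{Z_k\neq0\}$, $|G_k-Z_k^*|=(W_k+|G_k|)I_{F_k}$. Hence (b) gives $E|G_k-Z_k^*|=E|G_k|$. By (d) and $v_k\leq\sigma_{n_k}^2$, the numbers $E|T_k-Z_k^*|$ are summable. It follows from \eqref{gap} that $\sup_kE|G_k|<\infty$. Using (b) again, $P(F_k)=O(4^{-k})$.

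Outside $F_k$, $|G_k-Z_k^*|\leq1-1/k$. Thus \eqref{gap} and (e) give
\begin{align*}
P(Z_{k+1}\neq0)&\leq P(F_k)+P\Big(|T_k-Z_k^*|>\frac1{k(k+1)}\Big)\\
&\leq P(F_k)+2\exp\Big(-\frac{2}{k^2(k+1)^2\sigma_{n_k}^2}\Big)=O(4^{-k}).
\end{align*}
Let $L$ be the supremum of the indexes $i$ for which $A_i\triangle B_i$ occurs, with $L=0$ if there are none. By (c), $P(L>n_k)=O(4^{-k})$. Since $K(n)<4^{k+1}$ for $n<n_{k+1}$,
\[
P(L>n)=O(1/K(n)).
\]
In particular, $L$ is almost surely finite. As in the proof of Theorem \ref{schedules}, the realization is order-free and $\mu\ll\lambda$. Almost surely $|G_k|\leq1$ for all large $k$, and so $S\leq-1$. After removing a null event, the balance converges and is at most $-1$ everywhere.

Let $\Gamma=\{g>e^n\}$, so that $\lambda(\Gamma)\leq e^{-n}$. The sequences that agree with a member of $\Gamma$ beyond coordinate $n$ form a set of $\lambda$-measure at most $2^ne^{-n}$. If $(I_{A_i})_i\in\Gamma$ and $L\leq n$, then $(I_{B_i})_i$ belongs to this set. Therefore $h(n)\leq P(L>n)+(2/e)^n=O(1/K(n))$. The bound for real $t$ follows because $h$ is nonincreasing.
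\end{proof}

\begin{lemma}
\label{lower}
If a realization has $\mu\ll\lambda$ and $S\leq-c$ almost surely for some $c>0$, then $\limsup_{t\to\infty}K(t)h(t)>0$.
\end{lemma}

\begin{proof}
The variable $S_n+c$ has mean $c$ and is at most $c+K(n)$. On $\{S_n+c>x\}$ we have $S-S_n<-x$. Hence
\[
c\leq E[(S_n+c)^+]\leq\frac c2+\int_{c/2}^{c+K(n)}P(S-S_n<-x)\,dx .
\]
By Hoeffding's inequality, the set of outcome sequences with $S-S_n<-x$ has $\lambda$-measure at most $\exp(-2x^2/\sigma_n^2)$. Every Borel set $\Gamma$ satisfies $\mu(\Gamma)\leq h(t)+e^t\lambda(\Gamma)$. Take $t=x^2/\sigma_n^2$. Since $\int_0^\infty\exp(-x^2/\sigma_n^2)\,dx\leq\sigma_n$, we obtain
\begin{equation}
\label{integralBound}
\frac c2\leq\sigma_n+\int_{c/2}^{c+K(n)}h(x^2/\sigma_n^2)\,dx .
\end{equation}

Assume that $h(t)=o(1/K(t))$. If $s=1$, then $\sigma_n^2\leq1/n$, and the integral is at most $(c+K(n))\,h(c^2n/4)$, which tends to $0$. If $s<1$, the arguments of $h$ tend to infinity uniformly, and the integral is at most
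\[
o(1)\,\sigma_n^{2-2s}\int_0^{c+K(n)}x^{2s-2}\,dx=o(1)\,n^{(1-2s)(1-s)}\,n^{(1-s)(2s-1)}=o(1).
\]
In both cases \eqref{integralBound} fails for large $n$, a contradiction.
\end{proof}

\section{Restricted Collections of Events}
\label{collections}

The constructions above use increasingly intricate events. Could the broker do the same with intervals, or with half-spaces? Let $\Omega$ be a Polish space and $\mathcal{C}$ its Borel $\sigma$-field, and confine the broker to a collection $\mathcal{D}\subset\mathcal{C}$. Prices, and hence negligible sets, are still given on all of $\mathcal{C}$.

A sequence $(D_i)_{i\in\mathbb{Z}^+}$ is Boolean $\sigma$-independent if the map $w\mapsto(I_{D_i}(w))_i$ takes $\Omega$ onto $\{0,1\}^{\mathbb{Z}^+}$. The collection $\mathcal{D}$ is a universal Glivenko--Cantelli class if, under i.i.d. sampling from any Borel probability, the empirical frequencies almost surely converge to the probabilities uniformly over $\mathcal{D}$. Van Handel \cite[Theorem 1.3]{vanHandel} proves, in particular, that a countable $\mathcal{D}$ is such a class iff it contains no Boolean $\sigma$-independent sequence.

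\begin{theorem}
\label{menus}
Let $\mathcal{D}$ be a collection of Borel subsets of a Polish space. The following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item For some countably additive Borel probability and some $c>0$, an order-free portfolio on events of $\mathcal{D}$ has $S\leq-c$ almost surely.
\item For some countably additive Borel probability, an order-free portfolio on events of $\mathcal{D}$ has $\sum_i|\alpha_i|q_i=\infty$.
\item $\mathcal{D}$ contains a Boolean $\sigma$-independent sequence.
\end{enumerate}
If $\mathcal{D}$ is countable, they hold iff $\mathcal{D}$ is not a universal Glivenko--Cantelli class.
\end{theorem}

\begin{proof}
$(i\rightarrow ii)$: This follows from \eqref{meanZero}.

$(ii\rightarrow iii)$: By Lemma \ref{unsplit}, any finitely many events of positive probability are all split by a single member of $\mathcal{D}$. We now use inner regularity as in \cite[Section 3.2]{vanHandel}. We construct compact sets $Q_u$ of positive probability, indexed by finite binary words, starting with any such set for the empty word. Given the $Q_u$ for the words of length $n-1$, choose $D_n\in\mathcal{D}$ that splits them all. Then choose compact sets of positive probability
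\[
Q_{u1}\subset Q_u\cap D_n,\qquad Q_{u0}\subset Q_u\setminus D_n .
\]
For each $x\in\{0,1\}^{\mathbb{Z}^+}$, compactness gives a point $w\in\bigcap_nQ_{x_1\ldots x_n}$. It satisfies $I_{D_n}(w)=x_n$ for every $n$.

$(iii\rightarrow i)$: The map $w\mapsto(I_{D_i}(w))_i$ is a Borel surjection between Polish spaces. By the Jankov--von Neumann Theorem \cite[Theorem 18.1]{Kechris}, it has a universally measurable right inverse $\psi$. Let $\mu$ be the law of the outcome sequence in Example \ref{harmonic}, and let $P$ be the image of $\mu$ under $\psi$. Under $P$, the outcome sequence of $(1/i,D_i)_{i\in\mathbb{Z}^+}$ has law $\mu$. Hence this portfolio is order-free and its balance is $-1$ almost surely.

The last statement follows from van Handel's theorem.
\end{proof}

Any $2^d$ members of a Boolean $\sigma$-independent sequence shatter some set of $d$ points. Thus $(iii)$ fails for classes of finite Vapnik--Chervonenkis dimension, such as the boxes, balls or half-spaces of a Euclidean space. On these classes, under any countably additive Borel probability, every order-free portfolio has a balance with mean zero.

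The next example shows that the almost sure loss in $(i)$ cannot be replaced by a sure loss.

\begin{example}
Let $\Omega=\{0,1\}^{\mathbb{Z}^+}$ and let $\mathcal{D}$ consist of the events $\{w:w_i=1\}$. Then $(iii)$ holds. However, under every countably additive Borel probability, each portfolio on $\mathcal{D}$ whose balance converges everywhere has $E[S]=0$.
\end{example}

\begin{proof}
The partial sums $S_n$ are continuous affine functions of the coordinates, and they are bounded at each point. By Baire's Theorem, they are uniformly bounded on some cylinder. The coefficient of any one coordinate in $S_n$ is a difference of two values of $S_n$, so it is bounded in $n$. Since a cylinder fixes only finitely many coordinates, the $S_n$ are uniformly bounded on $\Omega$. Dominated convergence gives $E[S]=0$.
\end{proof}

\section{Conclusions}

Table \ref{summary} places Theorem \ref{bet2Uequiv} beside the characterizations of \cite{deFinetti} and \cite{SK}. Systems $2A$ and $2U$ differ only in whether invariance under each permutation is required surely or almost surely. That difference makes every atomless probability incoherent, and it leaves every other countably additive probability coherent.

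\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
System & Requirement & Coherent prices on a field\\
\hline
1 & finitely many bets & finitely additive probabilities\\[0.25em]
2 & same price in each order & countably additive probabilities\\[0.25em]
2A & same balance in each order, surely & countably additive probabilities\\[0.25em]
2U & same balance in each order, & countably additive probabilities\\
 & almost surely & such that $P^*$ has an atom\\[0.25em]
3 & convergent price & countably additive probabilities\\
 & & made up of finitely many atoms\\
\hline
\end{tabular}
\caption{Coherence on a field. Every system also requires that the balance converge at each point in the listed order.}
\label{summary}
\end{table}

For an atomless probability on a $\sigma$-field, Theorem \ref{schedules} shows that the condition $\sum_i|\alpha_i|q_i<\infty$ cannot be weakened. Among the schedules that have an order-free realization, those satisfying it give only balances with mean zero. Each of the others gives a version of every random variable as a balance.

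Theorem \ref{menus} concerns all countably additive probabilities at once. For one fixed probability and a collection of events that is not a field, Lemma \ref{unsplit} gives a sufficient condition for avoiding an order-free loss. We have not found a characterization in that case.

\end{document}
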